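# THRESHOLDS THAT SETTLE: THE CONVERGENT RULES FOR SELF-REGULATING CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning with self-regulating clients (FedSRC), a client trains only if its loss is below a threshold that the server computes from the reported losses. The threshold can discard a fixed percentage of clients, or it can be set autonomously by clustering. We determine which choices make the model converge. For smooth, strongly convex clients and decaying learning rates, a semialgebraic participation rule converges on every instance and under every sampling scheme if and only if its aggregation weights are the gradient of a piecewise affine function of the losses. Every other rule oscillates forever, from every start, on two-dimensional quadratics with condition number arbitrarily close to one. With plain averaging, a fixed percentage is the *only* convergent threshold rule that does not depend on the units of the loss. Clustering thresholds fail even with full participation and exact gradients. A fixed percentage also fails if losses are checked on an independent subsample. Finally, we characterize the selection rules that always have a fixed point, and we give an autonomous threshold that converges once the server's step is rescaled.

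## 1 INTRODUCTION

**Motivation.** FedSRC (Anonymous) saves resources in Federated Learning (FL) by letting clients with poor data leave a round before training. Each sampled client reports its inference loss anonymously, the server announces a threshold, and the clients below it train. Its authors propose two ways to set the threshold. One discards a preset percentage of clients. The other splits the reported losses into two clusters, which avoids guessing how many clients are bad.

Either choice creates a feedback loop: the model determines the losses, the losses determine the participants, and the participants move the model. We ask: *for which participation rules does this loop always settle?*

**Limitations of existing approaches.** The convergence theorem of FedSRC assumes that the numbers of selected good and bad clients eventually stop changing. Like the bound of Cho et al. (2022) on which it builds, it also contains a bias term that does not vanish. It therefore cannot distinguish convergence from perpetual oscillation. Convergence is known for particular rules designed around an objective, such as trimmed loss minimization (Rousseeuw & Van Driessen, 2006; Shen & Sanghavi, 2019). We know of no converse for participation rules, and of no result deciding whether a clustering threshold converges.

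**Our contribution.** We give necessary and sufficient conditions.

- A rule always converges exactly when its weights form a gradient in the space of losses (Theorem 1).
- With plain averaging, no scale-free threshold can both adapt the number of participants and always converge, even under uniform client sampling. If the checkpoint uses an independent subsample, no nonconstant selection rule always converges (Theorem 2).
- Under full participation, a self-consistent model always exists exactly when the rule scores each candidate set by that set's own average loss (Theorem 3).
- An autonomous threshold is possible if the server also adjusts its step size (Algorithm 1).

The sufficiency half of Theorem 1 applies established stochastic approximation theory. The main contributions are the converses and the impossibility results.

## 2 Preliminaries

### 2.1 Federated Learning

**Problem formulation.** There are $K$ clients with losses $F_k:\mathbb R^d\to(0,\infty)$. Write $F=(F_1,\dots,F_K)$. In each round, the server independently draws a cohort $C=(c_1,\dots,c_m)$ of $m\ge2$ distinct clients from a distribution $\pi$. The cohort reports
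$$F_C(w)=(F_{c_1}(w),\dots,F_{c_m}(w))\in\Omega:=(0,\infty)^m .$$
*Full participation* means that $K=m$ and $C=(1,\dots,m)$. We write $\mathbf 1_S$ for the indicator vector of $S$ and $\mathbf 1$ for the all-ones vector. The averages of $\ell_i$ and $F_i$ over $i\in S$ are $\ell_S$ and $F_S$.

**Solution.** A *participation rule* is a map $p:\Omega\to[0,\infty)^m\setminus\{0\}$ with finitely many values. In round $t$, client $c_i$ trains if $p_i(F_C(w_t))>0$. It runs $\tau$ SGD steps of size $\eta_t/\tau$ from $w_t$ and obtains $w_{t,i}$. The server sets
$$w_{t+1}=w_t-\sum_{i=1}^m p_i(F_C(w_t))\,(w_t-w_{t,i}).\tag{1}$$

### 2.2 Setting the Participation Threshold

**Threshold rules.** A *selection rule* uses plain averaging: $p(\ell)=\mathbf 1_S/|S|$ for a nonempty set $S=S(\ell)$. It is a *threshold rule* if $S$ consists of the $N(\ell)$ smallest losses, with equal losses ordered by position. Reports are anonymous, so $N$ is a symmetric function. The rule keeps a *fixed percentage* if $N$ is constant.

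**Autonomous thresholds.** A threshold rule is *scale-free* if $N(a\ell)=N(\ell)$ for all $a>0$. It is *shift-free* if $N(\ell+b\mathbf 1)=N(\ell)$ whenever both sides are defined. Two-means clustering and the largest-gap rule have both properties. So do the mean plus a multiple of the standard deviation, and the median plus a multiple of the median absolute deviation.

**Challenges.** *First*, the rules are discontinuous, but this alone does not prevent convergence, because decaying learning rates damp rapid switching. *Second*, every participant set has a strongly convex objective, so a counterexample must be assembled from stable gradient flows. *Third*, a classification needs a construction that works for an unspecified rule.

## 3 Our Solution

### 3.1 Gradient Rules for Self-Regulating Clients

**Rule classification.** Convergence is decided by the following property.

**Definition 1 (Gradient Rule).** *A rule $p$ is a gradient rule if there are a continuous $V:\Omega\to\mathbb R$ and a finite family $\mathcal A$ of affine functions such that, for every $\ell$, some $a\in\mathcal A$ has $a(\ell)=V(\ell)$ and $\nabla a=p(\ell)$.*

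Keeping the $j$ smallest losses is a gradient rule, with $V(\ell)=\min_{|S|=j}\ell_S$. So is keeping the $j$ largest, as in Power-of-Choice (Cho et al., 2022).

**An autonomous gradient rule.** Algorithm 1 is the gradient rule of $V(\ell)=\min_{S\neq\emptyset}\frac m{|S|}\ell_S$. Its selection criterion is a case of the fractional trimming criterion that Phillips et al. (2006) use for point-set registration. We add the factor $m/j$ to the server's step.

**Algorithm 1** Autonomous threshold with a rescaled step

```
Input: initial model w_0
for each round t do
    Sampling (Server): send w_t to a cohort of m clients.
    Checkpoint (Client): report the loss of w_t on the data
        that would be used for training in this round.
    Threshold (Server): choose j to minimize
        (sum of the j smallest losses) / j^2.
    Training (Client): the j clients with the smallest losses train.
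    Aggregation (Server): apply m/j times their average update.
end for
```

The rule can separate good clients from bad ones without knowing how many there are.

**Proposition 1.** *Suppose that at least half of the cohort is good, that the good losses lie within a factor 2 of each other, and that every bad loss exceeds 3 times their mean. Then Algorithm 1 selects exactly the good clients.*

**Overhead.** The server sorts $m$ numbers and rescales one vector. Each client still reports one number at the checkpoint.

### 3.2 Theoretical Analysis

We use the following assumptions.

**Assumption 1.** *Each $F_k$ is positive, $L$-smooth and $\mu$-strongly convex, with $\mu>0$.*

**Assumption 2.** *Stochastic gradients are conditionally unbiased and have variance at most $\sigma^2$, where $\sigma=0$ is allowed.*

**Assumption 3.** *The learning rates are deterministic and positive, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.*

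**Definition 2 (Regular Rule).** *A rule breaks ties properly if each region $\{\ell:p(\ell)=v\}$ lies in the closure of its interior. It is regular if, in addition, each region is semialgebraic. A point $\ell$ is generic if $p$ is constant near $\ell$.*

A semialgebraic set is a finite Boolean combination of polynomial inequalities. All the examples above are semialgebraic. Any semialgebraic threshold rule becomes regular if we replace $N(\ell)$ by the largest $j$ for which $\ell$ lies in the closure of the interior of $\{N=j\}$. This changes $N$ only on a null set and preserves its invariances.

**Definition 3 (Convergence and Oscillation).** *A rule is convergent if $w_t$ converges almost surely for every $K$, $d$, $\pi$, $\tau$ and $w_0$ under Assumptions 1–3.*

*A rule oscillates under a sampling scheme if, for every $\kappa>1$, there are $\rho>0$ and positive quadratic losses on $\mathbb R^2$, with a common positive definite Hessian of condition number $\kappa$, such that the following holds. For every $w_0$, every $\tau$, and all noise and learning rates satisfying Assumptions 2–3, the set of limit points of $(w_t)$ almost surely has diameter at least $\rho$.*

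**Theorem 1.** *Every gradient rule is convergent. Every regular rule that is not a gradient rule oscillates under a sampling scheme with $K=2m$ clients.*

The sampling scheme in this converse draws one of two disjoint cohorts. For FedSRC's own design choices, the standard schemes suffice.

**Theorem 2.** *Let $p$ be a regular selection rule.*

*(a) If $p$ is a scale-free and shift-free threshold rule other than a fixed percentage, it oscillates under full participation.*

*(b) If $p$ is a scale-free threshold rule other than a fixed percentage, it oscillates under uniform sampling from $K=m$ or $K=m+1$ clients.*

*(c) Suppose each client reports its average loss on $b\geq1$ of its data points, drawn with replacement and independently of training. Then every nonconstant $p$ oscillates under full participation, for every $b$.*

One could ask for less: that some model be optimal for the clients it selects. Under full participation, call $w$ *self-consistent* if it minimizes $F_S$ for $S=S(F(w))$. The next result does not require semialgebraic regions.

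**Theorem 3.** *For a selection rule that breaks ties properly, with range $\mathcal S$, the following are equivalent under full participation.*

*(i) Every instance satisfying Assumption 1 has a self-consistent model.*

*(ii) On every such instance, (1) converges from every start when $\tau=1$, $\sigma=0$ and $\eta_t\equiv\eta\in(0,1/L]$.*

*(iii) There are strictly increasing functions $\varphi_S:(0,\infty)\to\mathbb R$ such that, at every generic point,*
$$S(\ell)\in\arg\min_{S\in\mathcal S}\varphi_S(\ell_S).$$

All proofs are in Appendix A.

**Effect of rejected clients.** For a gradient rule, the normal of each decision boundary is parallel to the jump in the weights (Lemma 2). A client that is rejected on both sides of a boundary therefore cannot move it. Clustering violates this condition, because the high-loss cluster helps place the threshold.

**Effect of the server step.** Algorithm 1 is convergent by Theorem 1. Without the factor $m/j$, its selection still satisfies Theorem 3(iii), but Theorem 2(b) shows that it is no longer convergent.

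**Effect of subsampling.** FedSRC evaluates its checkpoint on a random subset of the local data. By Theorem 2(c), an independent sample removes the guarantee even for a fixed percentage. The guarantee returns if a client draws a batch and uses it both for the checkpoint and for that round's training. If the batch losses satisfy Assumption 1, we can treat each (client, batch) pair as a client and apply Theorem 1.

**Effect of averaging.** If $\eta_t=O(1/t)$, as in FedSRC's analysis, the running averages $\frac1T\sum_{t<T}w_t$ also fail to converge on the oscillating instances (Appendix A.2).

## 4 Evaluation

We solve one example exactly to show the size of the oscillation.

### 4.1 Settings

Let $w=(u,v)$ and $Q=u^2/2+v^2$. Three clients have the positive losses
$$F_1=Q+u+2v+2,\qquad F_2=Q-3u-6v+72,\qquad F_3=Q-15u-9v+142 .$$
We use full participation, exact gradients, $\tau=1$, and any rates $0<\eta_t\le1/6$ with $\sum_t\eta_t=\infty$. Training starts in the square $[-1,1]^2$, on which $F_1<F_2<F_3$. Client 1 alone pulls the model toward $(-1,-1)$, while clients 1 and 2 together pull it toward $(1,1)$. Both updates preserve the square.

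### 4.2 Results

**Gradient rules.** Keeping one client gives the limit $(-1,-1)$, and keeping two gives $(1,1)$. In Algorithm 1, the score of $j=1$ is at most $6.5$ on the square and the other scores are at least $17$. Its limit is therefore $(-1,-1)$.

**Two-means clustering.** On three numbers, two-means cuts at the larger gap. Put $h=2F_2-F_1-F_3=8u-5v$. Let $s_t=1$ if only client 1 trains and $s_t=-1$ if clients 1 and 2 train. Then $s_th_t\ge0$ and
$$u_{t+1}=u_t-\eta_t(u_t+s_t),\qquad v_{t+1}=v_t-2\eta_t(v_t+s_t),$$
$$h_{t+1}=(1-\eta_t)h_t+\eta_t(5v_t+2s_t).$$
If $s_t$ were eventually equal to $s$, then $h_t\to-3s$, contradicting $s_th_t\ge0$. So client 2 leaves and rejoins infinitely often. By the last equation, it can rejoin only when $v_t\le-2/5$ and leave only when $v_t\ge2/5$. Hence
$$\liminf_t v_t\le-\tfrac25,\qquad \limsup_t v_t\ge\tfrac25 .$$
However small the learning rates are, $v_t$ keeps crossing at least 40% of the interval between the two candidate solutions. Client 3 never trains, yet it sustains the oscillation: adding 14 to $F_3$ makes the run converge to $(1,1)$.

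## 5 Related work

*Loss-based selection.* Rank-based rules are known to optimize surrogate objectives (Shah et al., 2020; Kawaguchi & Lu, 2020). Phillips et al. (2006) prove termination of fractional trimming by a descent argument, and note that threshold heuristics generally lack such a guarantee. Zhao et al. (2019) give a divergent example for selecting the largest losses. Clustering of losses is also used in learning with noisy labels (Li et al., 2020). These works study particular rules, whereas Theorems 1 and 3 identify all the rules that admit a guarantee.

*Cycles in learning.* Charles & Rush (2022) exhibit periodic FedAvg dynamics caused by local steps on nonconvex losses. Letcher (2021) proves an impossibility result for nonconvex games. Our oscillations occur with one local step and nearly isotropic quadratics.

*Techniques.* The planar oscillator in Lemma 4 and Section 4 is a relay feedback system with a nonminimum phase plant. Rabi (2018) analyzes its continuous-time limit cycles. We show that such an oscillator can be embedded in every regular nongradient rule, and that it survives sampling, local SGD and decaying rates. Our positive result uses the theory of Benaïm et al. (2005) and Davis et al. (2020). Theorem 3 uses a revealed preference argument in the tradition of Richter (1966). Its conclusion resembles the necessity of potentials in cost sharing games (Gopalakrishnan et al., 2014).

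## 6 Concluding Remarks

Among regular rules, self-regulation is guaranteed to settle exactly when the weights form a gradient of the reported losses. A scale-free threshold with plain averaging must therefore keep a fixed percentage. Rescaling the server's step allows the percentage to adapt.

**Limitations.** The negative results are worst-case statements and do not measure how often oscillation occurs on real data. Our rules are deterministic, memoryless and finitely valued. When only uniform sampling is allowed, we classify the scale-free threshold rules, but not all rules. Theorem 1 gives no rate and does not say that the limit is the optimum of the good clients.

## References

Anonymous. FedSRC: Federated learning with self-regulating clients. Manuscript under double-blind review.

M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 2005.

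J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. *ALT*, 2022.

Y. J. Cho, J. Wang, and G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.

R. Gopalakrishnan, J. R. Marden, and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research*, 2014.

G. H. Hardy. *Divergent Series*. Oxford University Press, 1949.

K. Kawaguchi and H. Lu. Ordered SGD: A new stochastic optimization framework for empirical risk minimization. *AISTATS*, 2020.

A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.

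J. Li, R. Socher, and S. C. H. Hoi. DivideMix: Learning with noisy labels as semi-supervised learning. *ICLR*, 2020.

J. M. Phillips, R. Liu, and C. Tomasi. Outlier robust ICP for minimizing fractional RMSD. arXiv:cs/0606098, 2006.

M. Rabi. Relay self-oscillations for second order, stable, nonminimum phase plants. arXiv:1810.11371, 2018.

M. K. Richter. Revealed preference theory. *Econometrica*, 1966.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

P. J. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery*, 2006.

V. Shah, X. Wu, and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.

Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.

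S.-Y. Zhao, H. Gao, and W.-J. Li. ADASS: Adaptive sample selection for training acceleration. arXiv:1906.04819, 2019.

## A Theoretical Analysis

We write $\mathbb E_t$ for expectation given the history before round $t$. The letter $M$ denotes constants that do not depend on $t$.

Call $\ell^*$ a *wall point* of a map $p$ if there are a neighborhood $U$ of $\ell^*$, values $p^+\ne p^-$, and a $C^2$ function $g:U\to\mathbb R$ such that:

- $g(\ell^*)=0$, and the *normal* $n=\nabla g(\ell^*)$ is nonzero;
- $p=p^+$ where $g>0$, $p=p^-$ where $g<0$, and $p\in\{p^+,p^-\}$ where $g=0$.

Let $q_k(F(w))$ be the expected weight placed on $F_k$ in a round that starts at $w$. We call $q$ the *mean rule*. The mean update direction is
$$G(w)=\sum_kq_k(F(w))\nabla F_k(w).\tag{2}$$

### A.1 Preliminary Lemmas

We use four standard facts about semialgebraic subsets of $\mathbb R^m$ (Bochnak et al., 1998). They have finitely many connected components. Their boundaries have dimension at most $m-1$. A set of dimension at most $m-1$ is locally a $C^2$ hypersurface outside a semialgebraic subset of dimension at most $m-2$. Removing a set of dimension at most $m-2$ does not disconnect an open convex set.

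**Lemma 1.** *The nongeneric points of a regular rule form a union $W\cup Z$ of semialgebraic sets, where $W$ is a $C^2$ hypersurface of wall points and $\dim Z\le m-2$. The rule is constant on every open convex $O\subseteq\Omega$ that misses $W$.*

*Proof.* The nongeneric set is the union of the boundaries of the regions. Let $W$ be its hypersurface part and $Z$ the remainder. Near a point of $W$, the rule is constant on each side of $W$. Proper tie-breaking forces it to take one of these two values on $W$. The two values differ because the point is not generic.

If $O$ misses $W$, then $O\setminus Z$ is connected and consists of generic points, so $p$ is constant there. Every point of $O$ is a limit of interior points of its own region, and these can be chosen in $O\setminus Z$. Hence $p$ is constant on $O$. □

**Lemma 2.** *A regular rule is a gradient rule if and only if $n$ is parallel to $p^+-p^-$ at every wall point.*

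*Proof.* For a gradient rule, $V$ is locally affine with slope $p^\pm$ on the two sides of a wall. By continuity, $\langle p^+-p^-,\ell\rangle$ is constant along the wall, which gives the condition.

Conversely, assume the condition. The pair $\{p^+,p^-\}$ is constant on each component of $W$, so each component lies in a hyperplane. These finitely many hyperplanes cut $\Omega$ into open convex cells. By Lemma 1, $p$ has a constant value $p_D$ on each cell $D$.

If two cells share a facet and have different values, the relative interior of that facet contains a point of $W$. The jump in $p$ is therefore normal to the facet. Integration by parts over the cells gives $\partial_ip_j=\partial_jp_i$ in the sense of distributions. Since $\Omega$ is convex, $p=\nabla V$ almost everywhere for a Lipschitz function $V$. This function is affine with slope $p_D$ on $\overline D\cap\Omega$. By proper tie-breaking, every $\ell$ lies in the closure of a cell with $p_D=p(\ell)$. This verifies Definition 1. □

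**Lemma 3.** *Under Assumptions 1–3,*
$$w_{t+1}=w_t-\eta_t\big(G(w_t)+\xi_t+r_t\big),\tag{3}$$
*where $\mathbb E_t\xi_t=0$, $\mathbb E_t\|\xi_t\|^2\le M(1+\|w_t\|^2)$ and $\|r_t\|\le M\eta_t(1+\|w_t\|)$. Almost surely, $\sum_t\eta_t(\xi_t+r_t)$ converges and*
$$\limsup_t\|w_t\|\le R:=\frac2\mu\max_k\|\nabla F_k(0)\|.$$

*Proof.* Condition on the cohort and its reports. Let $x_0=w_t,\dots,x_\tau$ be the local iterates of client $k$. A stochastic gradient at $x$ has second moment at most $M(1+\|x\|^2)$, and the $\eta_t$ are bounded. Induction on $i\le\tau$ gives
$$\mathbb E_t\|x_i-w_t\|^2\le M\eta_t^2(1+\|w_t\|^2).$$
By unbiasedness and smoothness, the mean of $(w_t-x_\tau)/\eta_t$ differs from $\nabla F_k(w_t)$ by at most $M\eta_t(1+\|w_t\|)$. Averaging over cohorts and reports proves (3), with $r_t$ the bias and $\xi_t$ the centered part.

Let $s=\min_\ell\langle p(\ell),\mathbf 1\rangle>0$, and let $D(w)=(\|w\|-R)_+^2$, which is 2-smooth. For $\|w\|\ge R$, strong convexity gives $\langle\nabla F_k(w),w\rangle\ge\mu\|w\|^2/2$. Hence $\langle\nabla D,G\rangle\ge s\mu D$ everywhere, and
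$$\mathbb E_tD(w_{t+1})\le(1+M\eta_t^2)D(w_t)-s\mu\eta_tD(w_t)+M\eta_t^2 .$$
By the almost supermartingale theorem of Robbins & Siegmund (1971), $D(w_t)$ converges and $\sum_t\eta_tD(w_t)<\infty$ almost surely. Thus $D(w_t)\to0$.

In particular, the iterates are bounded. Both $\sum_t\eta_t\|r_t\|$ and $\sum_t\eta_t^2\mathbb E_t\|\xi_t\|^2$ are then finite, and martingale convergence completes the proof. □

The next lemma supplies all of our oscillating instances.

**Lemma 4.** *If the mean rule $q$ has a wall point $\ell^*$ at which $n$, $q^+$ and $q^-$ are linearly independent, then the rule oscillates.*

*Proof.* **Construction.** Fix $\kappa>1$ and $c\in(1/\kappa,1)$. Let $H=\operatorname{diag}(1,\kappa)$, $e=(1,1)$ and $y(u,v)=u-cv$. Then
$$y(e)>0>y(He).$$
Put $s^\pm=\langle q^\pm,\mathbf 1\rangle>0$. By linear independence, there are vectors $z$ and $a$ with
$$\langle z,n\rangle=1,\qquad\langle z,q^\pm\rangle=0,\qquad\langle a,q^\pm\rangle=\pm s^\pm .$$
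For $\varepsilon,\delta>0$, define
$$F_k=\ell_k^*+\delta f_k,\qquad f_k(w)=z_k\,y(w)+\varepsilon\left(\tfrac12w^\top Hw+a_k\,e^\top Hw\right).$$
The terms $z_ky$ affect the decision but cancel from both updates:
$$X^\pm(w):=\sum_kq_k^\pm\nabla F_k(w)=\delta\varepsilon s^\pm H(w\pm e).\tag{4}$$

Let $J$ be the segment from $-e$ to $e$. We choose the parameters so that $h=(g\circ F)/\delta$ satisfies
$$h(e)>0>h(-e),\qquad\langle\nabla h(w),He\rangle<0\quad\text{for all }w\in J.\tag{5}$$
As $\varepsilon\to0$, the function $h_0=\sum_kn_kf_k$ tends to $y$ in $C^1$ on compact sets. Fix $\varepsilon$ so that $h_0$ satisfies (5).

The radius in Lemma 3 is $R=(2/\varepsilon)\max_k\|\nabla f_k(0)\|$, which does not depend on $\delta$. Let $B$ be the closed ball of radius $R+2$ about the origin. For small $\delta$, all $F_k$ are positive on $\mathbb R^2$ and $F(B)\subset U$. Moreover, $h\to h_0$ in $C^1(B)$ as $\delta\to0$. Fix such a $\delta$ for which (5) holds. At each $w\in B$ we now have
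$$G(w)=X^\theta(w)\quad\text{for a sign $\theta$ with }\theta h(w)=|h(w)|.$$

**No point can hold the iterates.** Fix $x$ with $\|x\|\le R$. We find an open ball $O_x\subset B$ around $x$, a bounded function $\psi$ and a number $\gamma>0$ such that
$$\mathbb E_t\psi(w_{t+1})\ge\psi(w_t)+\gamma\eta_t-M\eta_t^2\quad\text{whenever }w_t\in O_x.\tag{6}$$

*Case 1: $h(x)\neq0$ or $x\notin J$.* If $h(x)>0$, only $X^+$ is used near $x$. It does not vanish at $x$, because its only zero is $-e$ and $h(-e)<0$. The case $h(x)<0$ is symmetric. If $h(x)=0$ and $x\notin J$, then (4) shows that $0\notin\operatorname{conv}\{X^+(x),X^-(x)\}$.

In each situation, some vector $\nu$ satisfies $\langle\nu,G(w)\rangle\le-\gamma$ near $x$. Let $\psi$ be a compactly supported $C^2$ function equal to $\langle\nu,w\rangle$ near $x$. Taylor's formula and (3) give (6).

*Case 2: $h(x)=0$ and $x\in J$.* By (5), $x=\lambda e$ with $|\lambda|<1$. Equations (4) and (5) give
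$$\langle\nabla h(x),X^+(x)\rangle<0<\langle\nabla h(x),X^-(x)\rangle .$$
Thus $\theta\langle\nabla h,G\rangle\le-\gamma$ near $x$. Let $\tilde h$ be a compactly supported $C^2$ function equal to $h$ near $x$, and put $\psi=|\tilde h|$. With $\theta$ the sign at $w_t$,
$$\mathbb E_t\psi(w_{t+1})\ge\theta\,\mathbb E_t\tilde h(w_{t+1})\ge|h(w_t)|+\gamma\eta_t-M\eta_t^2,$$
which is (6).

**Conclusion.** Fix $t_0$, and let $T$ be the first $t\ge t_0$ with $w_t\notin O_x$. Summing (6) for the stopped process gives, for every $t_1\geq t_0$,
$$\gamma\,\mathbb P(T=\infty)\sum_{t=t_0}^{t_1}\eta_t\le2\sup|\psi|+M\sum_t\eta_t^2 .$$
Hence $T<\infty$ almost surely. Since $t_0$ is arbitrary, the iterates lie outside $O_x$ infinitely often.

Finitely many of the balls $O_x$ cover $\{\|x\|\le R\}$. Let $\rho$ be a Lebesgue number of this cover. It depends only on the instance. By Lemma 3, the set of limit points is a nonempty compact subset of $\{\|x\|\le R\}$. If its diameter were below $\rho$, it would lie in one of the balls, and the iterates would eventually remain there. This event has probability zero. □

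### A.2 Proof of Theorem 1

**Gradient rules converge.** We use the following special case of Davis et al. (2020, Theorem 3.2).

> Let $\mathcal D$ be a locally bounded set-valued map on $\mathbb R^d$ with closed graph and nonempty convex values. Suppose that $\Lambda=\{w:0\in\mathcal D(w)\}$ is finite. Let $\Phi$ be continuous and bounded below. Suppose that $\Phi$ is nonincreasing along every absolutely continuous solution of $\dot x\in-\mathcal D(x)$, and nonconstant along it if $x(0)\notin\Lambda$. Consider a bounded sequence $w_{t+1}=w_t-\eta_t(y_t+\zeta_t)$ with $y_t\in\mathcal D(w_t)$, rates as in Assumption 3, and $\sum_t\eta_t\zeta_t$ convergent. Then all its limit points lie in $\Lambda$.

Take $V$ and $\mathcal A$ from Definition 1, and discard members of $\mathcal A$ whose slopes are not values of $p$. Define
$$\Phi(w)=\sum_C\pi(C)V(F_C(w)).$$
Let $\Psi$ be the finite family of functions $\sum_C\pi(C)a_C(F_C(w))$ with $a_C\in\mathcal A$. The slopes are nonnegative and nonzero, so each $\psi\in\Psi$ is smooth and strongly convex. The function $\Phi$ is continuous and agrees at each point with a member of $\Psi$. It is therefore locally Lipschitz and bounded below.

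Put
$$I(w)=\{\psi\in\Psi:\psi(w)=\Phi(w)\},\qquad\mathcal D(w)=\operatorname{conv}\{\nabla\psi(w):\psi\in I(w)\}.$$
The map $\mathcal D$ is locally bounded with closed graph, and $G(w)\in\mathcal D(w)$.

If $0\in\mathcal D(w)$, then $w$ is the unique minimizer of the strongly convex function $\max_{\psi\in I(w)}\psi$. There are finitely many possible sets $I(w)$, so $\Lambda$ is finite.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Along a solution $x$, at almost every time, we thus have $(\Phi\circ x)'=\langle\nabla\psi(x),\dot x\rangle$ for all $\psi\in I(x)$. Taking the convex combination of these gradients that equals $-\dot x$ gives $(\Phi\circ x)'=-\|\dot x\|^2$. A solution starting outside $\Lambda$ is not constant, so the descent hypothesis holds.

By Lemma 3 and the quoted result, all limit points of $(w_t)$ almost surely lie in $\Lambda$. The sequence is bounded and its increments tend to zero, so its set of limit points is connected. It is therefore a single point.

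**Other regular rules oscillate.** By Lemma 2, there is a wall point $\ell^*$ at which $n$ is not parallel to $p^+-p^-$. Choose a generic point $\ell'$ and put $v=p(\ell')\ne0$. Draw the cohorts $(1,\dots,m)$ and $(m+1,\dots,2m)$ with probability $1/2$ each.

The mean rule has a wall point at $(\ell^*,\ell')$, with normal $(n,0)$ and values $q^\pm=\frac12(p^\pm,v)$. Suppose that
$$\alpha(n,0)+\beta^+q^++\beta^-q^-=0 .$$
The second block gives $\beta^-=-\beta^+$. The first block then gives $\alpha n+\frac12\beta^+(p^+-p^-)=0$, so all three coefficients vanish. Lemma 4 applies. □

**Running averages.** Suppose that $\eta_t=O(1/t)$. The sequence $w_t+\sum_{i<t}\eta_i(\xi_i+r_i)$ almost surely has increments $O(1/t)$, and it differs from $w_t$ by a convergent sequence. By Hardy's Tauberian theorem, a sequence with increments $O(1/t)$ converges whenever its running averages do (Hardy, 1949). Convergence of the averages of $w_t$ would thus imply convergence of $w_t$.

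### A.3 Proof of Theorem 2

For (a) and (b), let $\Omega^\circ=\{0<\ell_1<\dots<\ell_m\}$. This cone meets $W$. Otherwise, Lemma 1 would make $N$ constant on it, and symmetry and proper tie-breaking would make $N$ constant everywhere.

At a wall point $\ell^*\in\Omega^\circ$, the two selected sets are initial segments $S\subsetneq T$. Thus $\ell_S^*<\ell_T^*$. For a scale-free rule,
$$\langle n,\ell^*\rangle=0,\tag{7}$$
since otherwise the ray through $\ell^*$ would cross the wall and change $N$. On the other hand, $\langle p^+-p^-,\ell^*\rangle=\pm(\ell_T^*-\ell_S^*)\ne0$. Hence
$$n\text{ is not parallel to }p^+-p^-.\tag{8}$$

**(a)** In the same way, shift invariance gives $\langle n,\mathbf 1\rangle=0$. If $n=\beta^+p^++\beta^-p^-$, summing the coordinates gives $\beta^++\beta^-=0$, which contradicts (8). The vectors $p^+$ and $p^-$ are themselves independent. Lemma 4 applies with $q=p$.

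**(b)** If some point of $W\cap\Omega^\circ$ has $n\notin\operatorname{span}\{\mathbf 1_S,\mathbf 1_T\}$, then Lemma 4 applies with $K=m$. Assume there is no such point.

By (7), the normal at each $\ell\in W\cap\Omega^\circ$ is then parallel to $\langle\mathbf 1_S,\ell\rangle\mathbf 1_T-\langle\mathbf 1_T,\ell\rangle\mathbf 1_S$. This vector is parallel to the gradient of the ratio $\langle\mathbf 1_T,\ell\rangle/\langle\mathbf 1_S,\ell\rangle$. The ratio is therefore constant on each component of $W\cap\Omega^\circ$. So this set lies in finitely many hyperplanes of the form
$$\langle\mathbf 1_T,\ell\rangle=c\,\langle\mathbf 1_S,\ell\rangle,\qquad c>1 .$$
By Lemma 1, every point of $\Omega^\circ$ off these hyperplanes is generic. In each equation, the smallest loss has the nonzero coefficient $1-c$.

Fix $\ell^*\in W\cap\Omega^\circ$, and add a client $0$ with loss $x\in(0,\ell_1^*)$. For all but finitely many $x$, every cohort of size $m$ containing client $0$ is at a generic point. Fix such an $x$, and sample cohorts uniformly from the $m+1$ clients.

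The mean rule has a wall point at $(x,\ell^*)$, with normal $(0,n)$ and values
$$q^\pm=v+\frac{(0,p^\pm)}{m+1}.$$
Here $v$ is the contribution of the cohorts containing client $0$. That client has the smallest loss and is always selected when sampled, so $v_0>0$. In a relation $\alpha(0,n)+\beta^+q^++\beta^-q^-=0$, coordinate $0$ forces $\beta^-=-\beta^+$. Then (8) forces all coefficients to vanish. Lemma 4 applies.

**(c)** A nonconstant rule has a wall point $\ell^*$ by Lemma 1. Choose $i$ with $n_i\ne0$. Give client $i$ two data points, with losses $F_i$ and $F_{m+1}$, so that it trains on their average. Give every other client $k$ one data point, with loss $F_k$. Equation (2) and the proofs of Lemmas 3 and 4 apply to these $m+1$ losses.

Choose $\ell_{m+1}^*$ close to $\ell_i^*$, on the side where $g$ increases. With probability $2^{-b}$, client $i$ reports $F_i$. Every other batch puts the reported vector strictly on the positive side of the wall. Near $(\ell^*,\ell_{m+1}^*)$, the expected client weights are therefore
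$$\bar p=2^{-b}p(\ell_1,\dots,\ell_m)+(1-2^{-b})p^+ .$$
The mean rule has $q_k=\bar p_k$ for $k\notin\{i,m+1\}$, and $q_i=q_{m+1}=\bar p_i/2$. It has a wall point with normal $(n,0)$.

The values $q^\pm$ are distinct and each sums to one, so they are independent. Both have equal coordinates $i$ and $m+1$, whereas $(n,0)$ does not. Lemma 4 applies. □

### A.4 Proof of Theorem 3

Let $w_S$ denote the minimizer of $F_S$.

**(iii) implies (i) and (ii).** Write $\varphi(x-)$ and $\varphi(x+)$ for one-sided limits. Define $V(\ell)=\varphi_S(\ell_S-)$, where $S=S(\ell)$. Approximating $\ell$ by generic points of its own region gives
$$V(\ell)\le\varphi_T(\ell_T+)\quad\text{for all }T\in\mathcal S.\tag{9}$$
Strict monotonicity now yields
$$S=S(\ell)\ \text{ and }\ \ell'_S<\ell_S\quad\Longrightarrow\quad V(\ell')<V(\ell).\tag{10}$$

Choose $S\in\mathcal S$ to minimize $V(F(w_S))$, and let $T=S(F(w_S))$. If $w_T\ne w_S$, then $F_T(w_T)<F_T(w_S)$, and (10) contradicts the choice of $S$. So $w_S=w_T$ is self-consistent, which proves (i).

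For (ii), each step either leaves $w_t$ fixed or strictly lowers the loss of the selected set. By (10), $V(F(w_t))$ is nonincreasing. If $t<t'$ are consecutive rounds in which $S$ is selected, then (9) gives
$$\varphi_S(F_S(w_{t'})-)=V(F(w_{t'}))\le V(F(w_{t+1}))\le\varphi_S(F_S(w_{t+1})+).$$
Hence $F_S(w_{t'})\le F_S(w_{t+1})$. By the usual gradient descent estimate, the gap $F_S-F_S(w_S)$ shrinks by a factor $1-\eta\mu$ between consecutive selections of $S$. A step using $S$ has length at most $\eta\sqrt{2L(F_S(w_t)-F_S(w_S))}$. These lengths are summable for each of the finitely many sets, so $w_t$ converges.

**If (iii) fails, there is a cycle of loss vectors.** Form a directed graph on $\mathcal S\times(0,\infty)$ with two kinds of arcs:

1. $(S,x)\to(S,x')$ whenever $x'<x$;
2. $(T,\ell_T)\to(S(\ell),\ell_{S(\ell)})$ for every generic $\ell$ and every $T\in\mathcal S$.

Let $A_T(S,x)$ be the set of $x'$ such that $(T,x')$ is reachable from $(S,x)$, allowing the empty path. It is an initial interval of $(0,\infty)$, possibly empty. Define
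$$\varphi_S(x)=\sum_{T\in\mathcal S}\int_{A_T(S,x)}\exp(-x')\,dx' .$$
This value cannot increase along an arc. By the arcs of the second kind, $S(\ell)$ minimizes $\varphi_S(\ell_S)$ at every generic point.

Suppose no closed walk contains an arc of the first kind. For $x'<x$, the set $A_S(S,x)\setminus A_S(S,x')$ then contains $(x',x]$. So every $\varphi_S$ is strictly increasing, and (iii) holds.

If (iii) fails, such a closed walk must therefore exist. List the generic points $\ell^1,\dots,\ell^r$ of its arcs of the second kind, and put $S_t=S(\ell^t)$ and $\ell^{r+1}=\ell^1$. Then $\ell^{t+1}_{S_t}\le\ell^t_{S_t}$ for all $t$, and at least one inequality is strict. Relabel so that it is strict at $t=r$. Replacing $\ell^t$ by $\ell^t-t\gamma\mathbf 1$ for $1\le t\le r$ and small $\gamma>0$ gives
$$\ell^{t+1}_{S_t}<\ell^t_{S_t}\quad\text{for all }t.\tag{11}$$
The points remain generic, with the same selected sets. After a further small perturbation, the numbers $\ell_S^1,\dots,\ell_S^r$ are also distinct for each $S\in\mathcal S$.

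**A cycle refutes (i) and (ii).** Let $P=\operatorname{conv}\{\ell^1,\dots,\ell^r\}$. For each $S$, the function $\ell\mapsto\ell_S$ has a unique minimizer $\ell^{t(S)}$ on $P$. By (11), the rule does not select $S$ at this generic point.

On $\mathbb R^m$, define
$$F_k(x)=x_k+\varepsilon^{-1}\operatorname{dist}(x,P)^2+\varepsilon\|x\|^2 .$$
These losses are smooth and strongly convex. They are at least $\min_{\ell\in P}\ell_k-\varepsilon/4$, so they are positive for small $\varepsilon$.

Let $\bar x$ be the projection of the minimizer $w_S$ onto $P$, and let $D=\operatorname{dist}(w_S,P)$. Comparing with the point $\ell^{t(S)}$ gives
$$\bar x_S-D+D^2/\varepsilon\le F_S(w_S)\le\ell_S^{t(S)}+O(\varepsilon).$$
Since $\bar x_S\ge\ell_S^{t(S)}$, we obtain $D=O(\varepsilon)$ and $\bar x\to\ell^{t(S)}$ as $\varepsilon\to0$. It follows that $F(w_S)\to\ell^{t(S)}$.

For small $\varepsilon$, no set $S$ is therefore selected in a neighborhood of its own minimizer. This refutes (i). If the iteration with a constant learning rate converged to $w$, any set $S$ selected infinitely often would satisfy $\nabla F_S(w)=0$. Then $w=w_S$, which is a contradiction. This refutes (ii). □

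### A.5 Proof of Proposition 1

Let $g\ge m/2$ be the number of good clients, and let $A_j$ be the mean of the $j$ smallest losses. The hypotheses imply that the good clients have the $g$ smallest losses. Algorithm 1 minimizes $A_j/j$.

For $j<g$, put $x=j/g$. Every good loss is at most $2A_j$, so
$$A_g\le xA_j+2(1-x)A_j=(2-x)A_j<A_j/x .$$
For $j>g$, put $x=g/j\in[1/2,1)$. Then
$$A_j>xA_g+3(1-x)A_g=(3-2x)A_g\ge A_g/x .$$
In both cases $A_g/g<A_j/j$, so the algorithm chooses $j=g$. □
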